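# The optimal accuracy of uniform expansions for the Student's $t$ distribution and its inverse

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uniform asymptotic methods of Gil, Segura and Temme for computing and inverting the Student's $t$ distribution use sums in which each term is a function of the degrees of freedom $n$ times a function of one transformed variable. We determine how accurate $N$ such terms can be when both factors are arbitrary. Uniformly for all real $n\ge m>0$ and all probabilities, the least error is $\exp\left(-(\frac32\pi^2+o(1))N/\ln N\right)$. This holds for the correction to the error function in the distribution function, and for the quantity $\ln(1+x^2/n)$ that determines the quantile $x$. In particular, no expansion of this form converges geometrically on that range. If $n$ is restricted to integers, or the transformed variable to a bounded interval, geometric convergence is possible and faster convergence is not.

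## 1 Introduction

Many distribution functions with a large parameter can be written as an error function plus a correction that has a uniform asymptotic expansion [15]. Quantiles are then obtained by inverting the error function and adding a second expansion [16, 4]. Gil, Segura and Temme [5] carried out both steps for the Student's $t$ distribution. In this paper we ask how much their expansions can be improved if the coefficients and the powers of $1/n$ are replaced by any other functions.

Several related representations are known. Nemes and Olde Daalhuis [9] gave a rigorous treatment of a uniform expansion of the incomplete beta function, and convergent expansions that are uniform in its argument appear in [3]. Geometrically convergent substitutes for divergent series are constructed in [2]. For the Student quantile we mention Hill's algorithm [7] and Schadner's recent contour integral [13]. Upper bounds for separated approximations can be obtained from Zolotarev numbers [1, 17]; applied in the variable $n$, that method leads to the constant $\pi^2$ in place of our $\frac32\pi^2$. We know of no earlier lower bound that allows arbitrary functions in these expansions.

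We use the following notation; items a)–c) are from [5].

**a) Transformed variable.** Let $F_n(x)$ be the Student distribution function, with real $n>0$. Put
$$
\xi^2=\ln\Big(1+\frac{x^2}{n}\Big),\quad \operatorname{sign}\xi=\operatorname{sign}x,\qquad g(v)=\sqrt{\frac{v^2}{1-e^{-v^2}}},\qquad \beta(n)=\sqrt{\frac n2}\,\frac{\Gamma(\frac12n)}{\Gamma(\frac12n+\frac12)}.
$$
Then
$$
F_n(x)=\frac{\sqrt{n/(2\pi)}}{\beta(n)}\int_{-\infty}^{\xi}e^{-nv^2/2}g(v)\,dv. \tag{1.1}
$$

**b) Uniform expansion.** With $C_0(\xi)=(g(\xi)-1)/\xi$,
$$
F_n(x)=\tfrac12\operatorname{erfc}\big(-\xi\sqrt{n/2}\big)-\frac{e^{-n\xi^2/2}}{\sqrt{2\pi n}\,\beta(n)}B_n(\xi),\qquad B_n(\xi)\sim\sum_{k\ge0}\frac{C_k(\xi)}{n^k}. \tag{1.2}
$$

**c) Uniform inversion.** To solve $F_n(x)=p$, define $z$ (called $\xi_0$ in [5]) by $\frac12\operatorname{erfc}(-z\sqrt{n/2})=p$. Then
$$
\xi=\xi(n,z)\sim z+\sum_{k\ge1}\frac{\xi_k(z)}{n^k}. \tag{1.3}
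$$
The quantile is recovered from $\xi^2$, which has an expansion of the same form. We put
$$
Y(n,z)=\xi(n,z)^2/\min(1,z^2),
$$
extended continuously to $z=0$. Absolute errors in $Y$ are comparable to relative errors in $x$ (Remark 1).

**d) Best approximation.** A function $\sum_{k=1}^N A_k(n)G_k(z)$ is said to have *rank* at most $N$. The functions $A_k,G_k$ are arbitrary and may depend on $N$. We denote by $E_N(K)$ the infimum of the uniform error in approximating $K(n,z)$ by such sums on a given range.

Truncations of (1.2) and (1.3) are sums of this type. So are factorial series in $n$, Chebyshev series, and interpolation between selected values of $n$ at fixed $z$.

**Theorem 1.** *Fix $m>0$ and take the range $n\in[m,\infty)$, $z\in\mathbb R$. For $K=B_n(z)$ and for $K=Y$,*
$$
E_N(K)=\exp\Big(-\big(\tfrac32\pi^2+o(1)\big)\frac{N}{\ln N}\Big),\qquad N\to\infty. \tag{1.4}
$$
*For $K=\xi$ the right-hand side is a lower bound.*

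Thus, for $B_n$ and $Y$, an error $e^{-L}$ requires asymptotically $\frac{2}{3\pi^2}L\ln L$ terms, and this number suffices.

**Theorem 2.** *Fix $m>0$ and an interval $Z$ of positive length. Let $z\in Z$, and let $n$ range over the integers $n\ge m$ or, if $Z$ is bounded, over all real $n\geq m$. For $K=B_n(z)$, $Y$ or $\xi$, there are constants $c,C>0$ such that*
$$
e^{-CN}\le E_N(K)\le e^{-cN}
$$
*for all large $N$.*

Section 2 collects the representations we need. Theorem 1 is proved in §§3–4 and Theorem 2 in §5.

## 2 Representations for complex values of the parameters

By parity it is enough to consider $z>0$. Put $b=\frac12z^2$, $a=a(n,b)=\frac12\xi(n,z)^2$ and $f(a)=(1-e^{-2a})^{-1/2}$. Define
$$
S(n,a)=n\int_0^\infty e^{-nt}f(a+t)\,dt=\sum_{j\ge0}\frac{(\frac12)_j}{j!}\,\frac{n}{n+2j}\,e^{-2ja}, \tag{2.1}
$$
$$
U(y)=\sqrt{\pi y}\,e^y\operatorname{erfc}\sqrt y=y\int_0^\infty e^{-yt}(1+t)^{-1/2}dt. \tag{2.2}
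$$
The series continues $S$ to $\Re a>0$ and $n\ne-2,-4,\dots$. By (1.1), $1-F_n(x)=e^{-na}S(n,a)/(\sqrt{2\pi n}\,\beta(n))$ for $x>0$. Hence
$$
B_n(z)=S(n,b)-\beta(n)U(nb)/z. \tag{2.3}
$$
With $a=b+w/n$, the inversion problem becomes
$$
w=\tfrac12\ln(2b)-\ln\beta(n)-\ln U(nb)+\ln S(n,b+w/n). \tag{2.4}
$$
For positive $n$ and $b$, any real solution with $a>0$ gives the quantile, because $F_n$ is strictly increasing.

We use the standard relations [10, §§5.5, 5.11, 7.4, 7.12]
$$
U(y)=1+O(1/y)\quad(|\arg y|\le\tfrac32\pi-\epsilon),\qquad U(y)=U(ye^{-2\pi i})+2\sqrt{\pi y}\,e^y, \tag{2.5}
$$
and $\ln\beta(n)=O(1/n)$ for large $|n|$ with $|\arg n|\le\pi-\epsilon$. For $\Im n>0$ the reflection formula gives
$$
\ln\beta(n)=\ell(q)-\ln\beta(-n),\qquad q=e^{i\pi n},\qquad \ell(q)=\ln\frac{1+q}{1-q}. \tag{2.6}
$$

Equation (2.4) and its variants will be solved by contraction. If an analytic function $H$ maps a closed disc into itself and $|H'|\le\kappa\le\frac12$, it has a unique fixed point $w$, which depends analytically on parameters. If $\tilde w=\tilde H(\tilde w)$ lies in the same disc, then
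$$
\tilde w-w=\big(\tilde H(\tilde w)-H(\tilde w)\big)\big(1+O(\kappa)\big). \tag{2.7}
$$

### 2.1 Bounded values of $z$

The function $g$ is analytic and has no zeros in $\Omega=\{z:|\Im z^2|<2\pi\}$.

**Lemma 1.** *As $n\to+\infty$, $B_n\to C_0$ locally uniformly in $\Omega$. Every compact real interval has a complex neighbourhood in which $B_n(z)$ and $\xi(n,z)$ are analytic and bounded, uniformly for $n\ge m$.*

*Proof.* From (1.1) and (1.2),
$$
B_n(z)=ne^{nz^2/2}\int_0^ze^{-nv^2/2}\big(\beta(n)-g(v)\big)\,dv,
$$
so $B_n$ is odd and analytic in $\Omega$. For $z\in\Omega$ with $\Re z>0$, continuation of (2.3) gives
$$
B_n(z)=n\int_0^\infty e^{-nt}\Big(C_0(v)-\frac{\beta(n)-1}{v}\Big)dt,\qquad v=\sqrt{z^2+2t}.
$$
The first part is bounded when $z$ lies in a compact subset of $\Omega$. The second is $O(n^{-1/2})$, since $n\int_0^\infty e^{-nt}|\Re z^2+2t|^{-1/2}dt=O(\sqrt n)$. Thus $B_n$ is locally bounded in $\Omega$ and tends to $C_0$ on the positive axis. Vitali's theorem gives the first claim.

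With $\xi=z+y/n$, the inversion problem reads
$$
\beta(n)\int_0^ye^{\xi t-t^2/(2n)}dt=B_n(\xi).
$$
Its limit, $\int_0^ye^{zt}dt=C_0(z)$, has the simple root $y=z^{-1}\ln g(z)$. By Rouché's theorem, for large $n$ there is a unique nearby root for all $z$ in a fixed neighbourhood of the interval. This root is analytic, and real for real $z$. Hence $\xi=z+O(1/n)$ in that neighbourhood. For bounded $n\ge m$ we use the implicit function theorem and compactness. ∎

**Remark 1.** Since $\xi$ is odd and $\partial\xi/\partial z>0$, the proof shows that $1-e^{-\xi^2}\asymp\min(1,z^2)$ for $n\ge m$. Also $d\ln|x|=\frac12d(\xi^2)/(1-e^{-\xi^2})$. This explains the normalization of $Y$.

### 2.2 Large values of $z$

**Lemma 2.** *For small $\epsilon>0$ there is $b_0\ge1$ such that $a/b$ and $U(nb)$ are analytic and bounded in*
$$
|\arg(n-\tfrac12m)|<\pi-\epsilon,\qquad |\arg(b-b_0)|<\tfrac12\pi-\epsilon,
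$$
*and $\Re a\ge\frac12\Re b$ there.*

*Proof.* In these sectors $|n|\ge\frac12m\sin\epsilon$, $|n+2j|\ge|n|\sin\epsilon$ and $\Re b\ge|b|\sin\epsilon$. Also $|\ln\beta(n)|\le A$ for some constant $A$.

Let $|w-\frac12\ln 2b|\le A+2$. For large $b_0$ we have $\Re(b+w/n)\ge\frac12\Re b$, and the last two terms of (2.4) are as small as we please. By Cauchy's estimate, (2.4) is a contraction on the concentric disc of radius $A+1$. ∎

## 3 Lower bound for real degrees of freedom

**Proposition 1.** *Let $K$ be $a(n,b)$, $\sqrt{a(n,b)}$ or $U(nb)$. Fix $0<\gamma<1$ and put $r=\gamma/3000$. For all large $W$, every function of rank*
$$
N\le(1-\gamma)\,\pi^{-1}W\ln W
$$
*differs from $K$ by more than $e^{-(3\pi/2+\gamma)W}$ somewhere in the square $W^r\le n,b\le W$.*

The idea is to move to $\arg n=\pi$, $\arg b=\frac12\pi$, where the exponential in (2.5) becomes the kernel of the Fourier transform. A filter of bandwidth $W$ in $\ln n$ and $\ln b$ performs this continuation. It does not increase the rank, and it magnifies errors by about $e^{3\pi W/2}$. We then count dimensions, in the spirit of Landau and Pollak [8]. The main work is to show that the other parts of $K$, which are much larger, have small rank after filtering.

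For the count we use Schmidt's classical inequality. If $\mathcal G$ has rank at most $M$, then
$$
\|\mathcal H\|_2^2\le M\|\mathcal H\|^2+\|\mathcal H-\mathcal G\|_2^2, \tag{3.1}
$$
where $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ the Hilbert–Schmidt norm. It follows by projecting onto the range of $\mathcal G$ and onto its orthogonal complement.

In this section $W\to\infty$, and $C$ and the implied constants may depend on $r$. We put
$$
T=\ln W,\quad I=[rT,(1-r)T],\quad J=[2rT,(1-2r)T],\qquad n=e^s,\quad b=r+e^\sigma .
$$

### 3.1 Analytic continuation

Let $\Pi$ be the set
$$
\Re s,\ \Re\sigma\in I,\qquad |\Im s|\le\pi-1/W,\qquad |\Im\sigma|\le\tfrac12\pi .
$$
We estimate the terms of (2.4) for $|w|\le4T$. Then $a=b+w/n$ has $\Re a\ge r/2$, so $\ln f(a)=O(1)$.

First,
$$
S(n,a)=f(a)+o(1)\quad\text{if}\quad \tfrac12W^r\le|n|\le W,\quad \min_{j\geq1}|n+2j|\ge W^{-2}. \tag{3.2}
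$$
Indeed, $n/(n+2j)=1+O(j/|n|)$ for $j\le|n|/4$, and the remaining terms of (2.1) total $O(W^3e^{-r|n|/4})$.

Second, $U(nb)=1+o(1)$ on $\Pi$. For $|\arg nb|\le\pi$ this is the first relation in (2.5). If $\arg nb=\pi+\theta$ with $\theta\ge0$, then $\theta\le\arg b$, and so
$$
\Re(nb)\le-|n|\,\Re b\le-rW^r .
$$
The second relation in (2.5) now gives the claim. Negative arguments follow by conjugation.

Third, $|\ln\beta(n)|\le T+O(1)$ by (2.6), because $|\Im n|\ge1/W$ when $\Re n<0$.

Hence (2.4) is a contraction of the disc $|w|\le3T$, with $\kappa=O(1/T)$ by Cauchy's estimate. So $K$ is analytic on $\Pi$, and $a=b+o(1)$ there.

### 3.2 Splitting near the negative $n$-axis

Let $\Im\sigma=\pm\frac12\pi$, so that $\Re b=r$, and let $n$ lie in
$$
\Sigma=\{\tfrac12W^r\le|n|\le W,\quad \tfrac34\pi\le\arg n\le\tfrac54\pi\}.
$$
Put $U_0=U(nbe^{-2\pi i})$ if $\Im b>0$, and $U_0=U(nb)$ if $\Im b<0$. Then $U_0=1+o(1)$. With $\rho=r+8T/n$, put
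$$
S_0(n,a)=-n\int_0^\rho e^{nt}f(a-t)\,dt .
$$
For $|w|\le4T$ we have $\Re(a-\rho)\ge(4\sqrt2-4)T/|n|\ge1/W$. Termwise integration therefore gives
$$
S(n,a)-S_0(n,a)=W^8e^{nr}S(n,a-\rho). \tag{3.3}
$$
On the segment of integration $|e^{nt}|\le e^{-|nt|/2}$. Also $f(a-t)$ equals $f(a)+O(|t|)$ for $|t|\le r/4$, and is $O(W)$ on the rest of the segment. Hence $S_0=f(a)+o(1)$ on all of $\Sigma$.

Let $\lambda$ be a free parameter with $|\lambda|\le\frac73T$. We define two modifications of $a$.

- To obtain $a_1$, replace $\ln\beta(n)$ by $\lambda-\ln\beta(-n)$ and $U$ by $U_0$ in (2.4). Here we require $\operatorname{dist}(n,\mathbb Z)\ge W^{-2}$.
- To obtain $a_0$, also replace $S$ by $S_0$. This function is analytic on all of $\Sigma$.

Both equations are contractions of $|w|\le3T$, as before. By (2.7) and (3.3),
$$
|a_1-a_0|\le W^Ce^{r\Re n}. \tag{3.4}
$$
Now take $\Im s=\pi-1/W$ and $\lambda=\ell(e^{i\pi n})$. If $\Im b<0$, then $a=a_1$. If $\Im b>0$, then (2.5) and (2.7) give
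$$
a-a_1=-2\sqrt{\pi b/n}\;e^{nb}\,(1+o(1)).
$$

We write $K=K_0+K_1+K_2$. For $K=a$ the three parts are $a_0$, $a_1-a_0$ and $a-a_1$. For $K=\sqrt a$ we use the square roots of $a_0,a_1,a$ in the same way. For $K=U$ the parts are $U_0$, $0$ and $U-U_0$.

In each case we can choose a factor $\mu=c\,e^{\alpha s+\alpha'\sigma}$, with $\alpha,\alpha'$ real, having the following property. Put $k=\mu e^{-nr}K$ and $k_j=\mu e^{-nr}K_j$. Then on $\Im s=\pi-1/W$, $\Im\sigma=\frac12\pi$,
$$
k_2=h(s+\sigma-\tfrac32\pi i)\,(1+o(1)),\qquad h(y)=(2\pi)^{-1/2}e^{y/2}\exp(-ie^y). \tag{3.5}
$$
On $\Im s=\pi-1/W$, $\Im\sigma=-\frac12\pi$ we have $k_2=0$.

### 3.3 The filter

Let
$$
\phi(y)=\frac{\sin Wy}{\pi y}\,e^{-Wy^2/T},\qquad
|\phi(y)|\le W\exp\Big(W|\Im y|+\frac WT\big((\Im y)^2-(\Re y)^2\big)\Big). \tag{3.6}
$$
The transform $\hat\phi(\tau)=\int\phi(y)e^{i\tau y}dy$ is the indicator of $[-W,W]$ convolved with a normal density of variance $2W/T$. Thus $0\le\hat\phi\le1$ and $\hat\phi(\tau)=O(e^{-|\tau|/W})$. In particular, convolution with $\phi$ or with $\phi(\cdot\pm i/W)$ has norm $O(1)$ on $L^2(\mathbb R)$.

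For signs $\iota,\iota'$ and $u,v\in J$, consider
$$
\int_I\!\int_I\phi(u+\iota\pi i-s)\,\phi(v+\tfrac12\iota'\pi i-\sigma)\,k(s,\sigma)\,d\sigma\,ds. \tag{3.7}
$$
These four kernels form the blocks of an operator $\mathcal K$ on $L^2(J)\oplus L^2(J)$.

Suppose that Proposition 1 fails for arbitrarily large $W$. By sampling on a fine grid we may take the approximating factors to be step functions, at the cost of doubling the error. By (3.6), the map (3.7) magnifies errors in $K$ by at most $e^{(3\pi/2+o(1))W}$. Therefore
$$
\|\mathcal K-\mathcal G\|_2=o(1)\quad\text{for some }\mathcal G\text{ of rank at most }N. \tag{3.8}
$$

We now move the paths in (3.7) to $\Im s=\iota(\pi-1/W)$ and $\Im\sigma=\frac12\iota'\pi$. The ends of $I$ are at distance $rT$ from $J$, so the vertical sides contribute at most $e^{O(W)-r^2WT}$. The same bound applies to the later changes of path.

The blocks with $\iota=-1$ are complex conjugates of those with $\iota=1$, up to a constant of modulus one. So we take $\iota=1$ and treat $k_1$, $k_0$ and $k_2$ in turn.

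### 3.4 The parts of small rank

*The part $k_1$.* On the path we have $1/W\le\Im n\le1$ and $|n|\le W^{1-r}$. Cover it by $O(W^{1-r}T)$ discs $|n-n_j|\le d_j/6$, where $n_j$ lies on the path and $d_j=\operatorname{dist}(n_j,\mathbb Z)$.

The function $\ell(e^{i\pi n})$ has derivative $-\pi/\sin\pi n$. It therefore continues to $|n-n_j|\le d_j/2$ with modulus at most $T+O(1)$. By (3.4), $k_1$ is analytic and bounded by $W^C$ in this larger disc.

Taylor polynomials in $n$ of degree $O(T)$ now approximate $k_1$ within $1/W$ on the smaller discs. The two convolutions are bounded. So the contribution of $k_1$ is within $o(1)$, in Hilbert–Schmidt norm, of an operator of rank $O(W^{1-r}T^2)=o(W)$.

*The part $k_0$.* For this part, with $\lambda=\ell(e^{i\pi n})$, move the $s$-path to $\Im s=\pi-r|n|/W$. There
$$
|\phi(u+\pi i-s)\,e^{-nr}|\le We^{3r|n|},\qquad |q|\le e^{-2r|n|^2/W}.
$$
Cut the path into at most $11T$ arcs of the form $t\le|n|\le1.1t$.

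Regard $n$ and $q$ as independent variables, with $\lambda=\ell(q)$. By §3.2, $K_0$ is analytic and $O(W)$ in the bidisc $|n+t|\le t/2$, $|q|\le1-W^{-2}$. On the arc,
$$
\frac{|n+t|}{t/2}\le e^{-1},\qquad \frac{|q|}{1-W^{-2}}\le e^{-rt^2/W}.
$$
In the double Taylor series of $K_0$, keep the terms $(n+t)^jq^l$ with $j<4rt$ and $l<4W/t$. There are at most $17rW$ of them, and their coefficients depend only on $b$.

The remainder is at most $W^Ce^{-4rt}$. Its contribution to (3.7) is at most $W^Ce^{-0.7rt}$, which is negligible because $t\ge W^r$. So the contribution of $k_0$ to each block is within $o(1)$ of an operator of rank at most $200\,rWT$.

### 3.5 The Fourier part

The part $k_2$ occurs only in the diagonal blocks. Since
$$
\int_{\mathbb R}|h(y-i/W)|^2dy=\frac1{4\pi\sin(1/W)},
$$
dropping the factor $1+o(1)$ in (3.5) changes the block by $o(\sqrt{WT})$ in Hilbert–Schmidt norm. We then move the $s$-path to $\Im s=\pi$ and extend both integrals to full lines, with negligible error. The resulting kernel is $h_W(u+v)$, where $h_W=h*\phi*\phi$.

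Euler's integral, taken along a line slightly below the real axis, gives $\hat h_W=\hat h\hat\phi^2$, where
$$
\hat h(\tau)=(2\pi)^{-1/2}\,\Gamma(\tfrac12+i\tau)\,e^{\pi\tau/2-i\pi/4},\qquad |\hat h(\tau)|^2=\frac1{1+e^{-2\pi\tau}}.
$$
Thus the kernel $h_W(u+v)$ has operator norm at most $1$. We also have $\hat h'/\hat h=i\ln(1+|\tau|)+O(1)$ and $\hat\phi'=O(1)$. Plancherel's theorem gives
$$
\int|h_W|^2dy\sim\frac W{2\pi},\qquad
\int(y-T)^2|h_W|^2dy=\frac1{2\pi}\int\Big|\Big(\frac d{d\tau}-iT\Big)\hat h\hat\phi^2\Big|^2d\tau=O(W).
$$
Hence all but $o(W)$ of the first integral comes from $|y-T|\le rT$. For such $y$, the set of $u\in J$ with $y-u\in J$ has length at least $(1-5r)T$.

The two diagonal blocks therefore form an operator $\mathcal H$ with
$$
\|\mathcal H\|\le1,\qquad \|\mathcal H\|_2^2\ge(1-5r-o(1))\,WT/\pi .
$$
By (3.8) and §3.4, $\mathcal H$ is within $o(\sqrt{WT})$ of an operator of rank at most $N+800\,rWT+o(W)$. Now (3.1) gives
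$$
N\ge(1-5r-800\pi r-o(1))\,WT/\pi .
$$
Since $5+800\pi<3000$, this contradicts the assumption on $N$ and proves Proposition 1. ∎

### 3.6 The lower bounds in Theorem 1

Given $N$ and a small $\gamma$, define $W$ by $(1-2\gamma)W\ln W=\pi N$. On the square in Proposition 1 we have $Y=2a$ and $\xi=\sqrt{2a}$, so the proposition applies directly.

For $B_n$ we write $U(nb)=z\,(S(n,b)-B_n(z))/\beta(n)$. On the square, the first $\lceil W\rceil$ terms of (2.1) give $S$ with error $O(e^{-W^{1+r}})$. So we may apply the proposition to $U$ with rank $N+\lceil W\rceil$.

Letting $\gamma\to0$ gives the three lower bounds.

## 4 Approximations that attain the lower bound

Fix a small $\epsilon>0$, take $b_0$ from Lemma 2, and fix $b_1\ge b_0+1$. Let $L$ be a large integer and $L_1=18L\max(1,1/m)$. Approximations on disjoint product sets can be combined by adding their ranks, so we treat several ranges separately.

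### 4.1 Ranges that need $O(L)$ terms

**Lemma 3.** *The functions $B_n$ and $Y$ have approximations of rank $O(L)$ and error $O(e^{-L})$ on each of the ranges*
$$
\text{(i) } n\ge m,\ b\le b_1;\qquad \text{(ii) } n\ge L_1,\ b\ge b_1;\qquad \text{(iii) } n\ge m,\ b\ge L_1 .
$$
*The same holds for $\xi$ on (i) and (ii).*

*Proof.* On (i), use Lemma 1 and truncate the Chebyshev series in $z$ of $B_n$, $\xi$, $\xi^2$ and $\xi^2/z^2$.

For the other ranges, let $\psi$ be analytic and bounded within distance $\frac12$ of $[0,\infty)$. Then $\psi^{(k)}=O(2^kk!)$ on $[0,\infty)$, and integration by parts gives
$$
y\int_0^\infty e^{-yt}\psi(t)\,dt=\sum_{k<L}\psi^{(k)}(0)\,y^{-k}+O(e^{-L}),\qquad y\ge6L. \tag{4.1}
$$
For complex $|y|\ge6L$ the sum is $\psi(0)+O(1/|y|)$. This applies to $U$, to $S(n,a)$ uniformly for $\Re a\ge1$, and to the Binet-type formula
$$
n\ln\beta(n)=n\int_0^\infty e^{-nt}\,\frac{\tanh(t/2)}{2t}\,dt .
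$$

For $B_n$ on (ii) and (iii), use (2.3) with $L$ terms of the series (2.1), and (4.1) for $U$.

For the inversion on (ii), replace $U$, $S$ and $\ln\beta$ in (2.4) by their truncations. For complex $|n|\ge6L$ the new equation is a contraction of $|w-\frac12\ln2b|\le1$, because $\Re a\ge\frac32$ and $|\ln f(a)|<\frac1{10}$ there. Its solution $\tilde w$ is analytic in $1/n$, including at $1/n=0$. For real $n\ge6L$, (2.7) gives $\tilde w=w+O(e^{-L})$.

The functions $\tilde w-\frac12\ln2b$ and $\sqrt{2b+2\tilde w/n}-\sqrt{2b}$ are uniformly bounded. Their Taylor polynomials of degree $L$ in $1/n$ therefore have error $O(e^{-L})$ for $n\ge18L$.

On (iii) we have $\ln S(n,a)=O(e^{-2a})=O(e^{-L})$ by Lemma 2. Expanding the logarithm of the sum in (4.1) approximates $\ln U(nb)$ within $O(e^{-L})$ by a polynomial of degree $L$ in $1/(nb)$. Then (2.4) gives the required approximation of $a$. ∎

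### 4.2 The remaining rectangle

Let $Q=[m,L_1]\times[b_1,L_1]$. By (2.1) and (2.3), it suffices to approximate $K=a/b$ and $K=U(nb)$ on $Q$. Let $e_j$ be the least error of rank $j$ on $Q$, and put
$$
c_*=\tfrac32\pi^2,\qquad M=\Big\lceil\frac{L\ln L}{c_*-12\sqrt\epsilon}\Big\rceil .
$$

Proposition 1 implies that
$$
\ln(1/e_j)\le c_*\,j/\ln L+o(L)\quad\text{uniformly for } j\le M. \tag{4.2}
$$
Indeed, for $\gamma M\le j\le M$ choose $W$ by $(1-\gamma)W\ln W=\pi j$. For small $\gamma$ the square $[W^r,W]^2$ then lies in $Q$. For smaller $j$ use monotonicity, and let $\gamma\to0$.

We now use cross approximation at points of maximal volume [6, 14]. Let $V_j$ be the maximum of $|\det(K(n_i,b_l'))_{i,l\le j}|$ over points $(n_i,b'_l)$ of $Q$, with $V_0=1$. For a maximizing matrix $\mathbf K$, put
$$
K^{[j]}(n,b)=\sum_{i,l\le j}K(n,b'_l)\,(\mathbf K^{-1})_{li}\,K(n_i,b). \tag{4.3}
$$
By the Schur complement formula, $K-K^{[j]}$ is a determinant of order $j+1$ divided by $\det\mathbf K$. Thus $V_{j+1}\ge e_jV_j$. By (4.2) and induction the matrices are invertible, and
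$$
e_0e_1\cdots e_{M-1}\le V_M. \tag{4.4}
$$

To estimate $V_M$ we use the variables $s=\ln(n-\frac12m)$ and $\sigma=\ln(b-b_0)$. The sectors of Lemma 2 become strips of half-widths $\theta_1=\pi-\epsilon$ and $\theta_2=\frac12\pi-\epsilon$. By Hadamard's inequality the determinant is at most $e^{O(M\ln M)}$ in these strips.

As a function of $s_i$, the determinant vanishes at $s_{i+1},\dots,s_M$, and similarly for $\sigma_i$. Also, $\tanh(\pi y/(4\theta))$ maps $|\Im y|<\theta$ onto the unit disc. Applying the Schwarz lemma in one variable after another gives, at real points,
$$
\ln|\det|\le O(M\ln M)-\sum_{i<j}\chi_{\theta_1}(|s_i-s_j|)-\sum_{i<j}\chi_{\theta_2}(|\sigma_i-\sigma_j|),
$$
where $\chi_\theta(y)=\ln\coth(\pi y/(4\theta))$. This function is positive, decreasing and convex, and $\int_0^\infty\chi_\theta=\frac12\pi\theta$.

The points lie in intervals of length $T=\ln L+O(1)$. If the $s_i$ are in increasing order, then $\sum_i(s_{i+d}-s_i)\le dT$. Jensen's inequality gives
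$$
\sum_{i<j}\chi_\theta(s_j-s_i)\ge\sum_{1\le d\le M/\sqrt T}(M-d)\,\chi_\theta\Big(\frac{dT}{M-d}\Big)=(1+o(1))\frac{\pi\theta M^2}{2T}.
$$
With (4.4) we obtain
$$
\sum_{j<M}\ln(1/e_j)\ge(c_*-2\pi\epsilon-o(1))\frac{M^2}{2\ln L}. \tag{4.5}
$$

Estimating a product of errors is a device known from Parfenov's work on rational approximation [11]. Here the lower bound turns it into an estimate for a single error. Put $M'=\lfloor(1-\sqrt\epsilon)M\rfloor$ and apply (4.2) to the terms with $j<M'$ in (4.5). Since $e_j$ is nonincreasing,
$$
(M-M')\ln(1/e_M)\ge\frac{(c_*-2\pi\epsilon-o(1))M^2-c_*M'^2}{2\ln L}.
$$
Hence $\ln(1/e_M)\ge(c_*-11\sqrt\epsilon)M/\ln L$ for large $L$, and so $e_M\le e^{-L}/L_1$.

Together with Lemma 3, this gives approximations of $B_n$ and $Y$ on the whole range with rank $M+O(L)$ and error $O(e^{-L})$. Letting $\epsilon\to0$ completes the proof of Theorem 1. ∎

## 5 Integer degrees of freedom and bounded values of $z$

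### 5.1 Geometric convergence

For bounded $Z$, the upper bound in Theorem 2 is Lemma 3(i), with $b_1$ large enough. For integer $n$ we use parts (i) and (ii), and add one term for each integer below $L_1$.

**Remark 2.** For small $p$, the method of [5, §3.3] expands $n/x^2$ in powers of $\delta=(\sqrt{2\pi n}\,\beta(n)\,p)^{2/n}$. This variable mixes $n$ and $z$, so Theorem 1 does not apply to it.

With $\nu=e^{-2a}$ we have $\delta=\nu S^{2/n}$ and $n/x^2=\nu/(1-\nu)$. By (2.1), $|S-1|\le\sqrt2-1$ for $|\nu|\le\frac12$. Thus the maps $\nu\mapsto\delta$, for $n\ge m$, are uniformly bounded and have derivative $1$ at the origin. Their inverses are analytic and bounded in a fixed disc.

Moreover, $\delta=e^{-z^2}(\beta(n)U(nb)/|z|)^{2/n}\le e^{-z^2}$ for $|z|\ge\beta(m)$. The series in $\delta$ therefore converges geometrically, uniformly for $n\ge m$ and $|z|\ge z_0(m)$.

Combined with Lemma 3(i), this gives a geometrically convergent inversion method for all $p$ and all real $n\ge m$, using two expansions. By Theorem 1, no single expansion separated in $n$ and $z$ can do this.

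### 5.2 Faster convergence is impossible

It suffices to treat integer $n$, a compact interval $\Delta\subset(0,\infty)$ of values of $b$, and $K=a$, $\sqrt a$ or $B_n(\sqrt{2b})$. We use only the integers $M<n\le2M$, where now $M=100N$.

This time we find a Fourier kernel by going around the branch point $b=i\pi$. Write $b=i\pi+y$ and let
$$
D=\{\Re b>0\}\cup\{\tfrac14<|y|<2,\ \ \tfrac12\pi\le\arg y<\tfrac32\pi\}.
$$
This domain is simply connected. Since $S$ has period $i\pi$, (2.3) gives
$$
S(n,i\pi+y)=B_n(\zeta)+\beta(n)U(ny)/\zeta,\qquad \zeta=\sqrt{2y}. \tag{5.1}
$$
By Lemma 1 and (2.5), this continues $S(n,\cdot)$ to $D$. As $n\to\infty$ it tends locally uniformly to the continuation of $f$, which has no zeros.

Equation (2.4) is therefore solved by contraction on compact subsets of $D$, with $w=\ln(\sqrt{2b}f(b))+o(1)$. Consequently each $K$ is analytic and uniformly bounded on such subsets for large $n$.

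Let $\Lambda\subset D$ be the segment
$$
y=-\epsilon-i\tau,\qquad 0.7\le\tau\le0.8,\qquad \epsilon=10^{-3}.
$$
Choose a relatively compact subdomain $D'$ of $D$ containing $\Delta$ and $\Lambda$. The two-constants theorem [12, §4.3] provides $\omega\in(0,1)$ such that
$$
\sup_\Lambda|G|\le\big(\sup_\Delta|G|\big)^{\omega}\big(\sup_{D'}|G|\big)^{1-\omega}
$$
for all bounded analytic functions $G$ on $D'$.

Suppose that, for arbitrarily large $N$, $K$ has an approximation of rank $N$ with error at most $e^{-N/\omega}$ on $\Delta$. Project the vector $(K(n,b))_{M<n\le2M}$ onto the orthogonal complement of the span of the vectors $(A_k(n))_n$. Applying the inequality to each entry shows that, on $\Lambda$, $K$ is within $O(\sqrt Me^{-N})$ of a function of rank $N$.

Next consider the disc $|y+\frac34i|\le\frac14$, with $\arg y$ near $\frac32\pi$. Replace $U(ny)$ by $U(nye^{-2\pi i})$ in (5.1). The modified $S$ tends to $g(\zeta)/\zeta$ in a neighbourhood of this whole disc. Using it in (2.3) and (2.4) gives a function $K_0$ that is analytic and uniformly bounded on the disc.

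The term removed from $S$ is $\beta(n)\sqrt{2\pi n}\,e^{ny}$, which is exponentially small near $\Lambda$. By (2.3) or (2.7), we have on $\Lambda$
$$
K-K_0=c(b)\,n^{\pm1/2}e^{ny}(1+o(1)),\qquad |c(b)|\asymp1 .
$$
For example, for $K=a$ the right-hand side is $2\sqrt{\pi b/n}\,e^{ny}(1+o(1))$.

On $\Lambda$ we have $|y+\frac34i|<1/(4e)$. So the first $\lceil3\epsilon M\rceil$ terms of the Taylor series of $K_0$ about the centre of the disc have error $O(e^{-3\epsilon M})$. On the other hand, $|e^{ny}|\ge e^{-2\epsilon M}$. After dividing by $c(b)n^{\pm1/2}e^{-\epsilon n}$, we find that $e^{-in\tau}$ is uniformly within $o(1)$ of a function of rank at most
$$
N+3\epsilon M+1=0.013M+1 .
$$

As an operator from $\mathbb C^M$ to $L^2(0.7,0.8)$, the kernel $e^{-in\tau}$ has squared norm at most $2\pi$ and squared Hilbert–Schmidt norm $M/10$. Now (3.1) gives $0.1M\le2\pi\cdot0.013M+o(M)$, which is false. This proves Theorem 2. ∎

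## 6 Concluding remarks

We have found the optimal rate for expansions of $B_n$ and $\xi^2$ that separate the degrees of freedom from the uniform variable. For real $n\ge m$ and all probabilities it falls short of geometric convergence by a logarithmic factor in the exponent. The constant $\frac32\pi^2$ is $\pi$ times the angle at which the exponential in (2.5) becomes oscillatory. Geometric convergence is recovered for integer $n$, for bounded $z$, or by using a separate series in the tails.

The results are asymptotic in $N$, with error terms that depend on $m$, and they do not identify the best formulas of a given small length. For $\xi$ itself, rather than $\xi^2$, we have proved only the lower bound in (1.4). The best constants in Theorem 2 also remain undetermined.
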